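\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Uniformly Valid Inference for Online Decision Making via Stochastic Gradient Descent without Forced Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision rule learned from streaming data should make few inferior decisions and should come with reliable confidence intervals. Chen, Lu and Song obtained asymptotic normality for a completely online stochastic gradient algorithm. Their algorithm explores at a rate bounded away from zero, so its regret is linear, and their limit fails when the actions are tied. We give a completely online algorithm that has neither drawback, for generalized linear reward models with bounded features. Its estimator is asymptotically normal for every forced exploration schedule, including none, and is asymptotically equivalent to the offline estimator that uses all the data. The result holds uniformly over the parameter and over arbitrary exogenous feature sequences that identify it. No margin, gap or covariate diversity condition is imposed, and the noise may be heteroscedastic. The regret is of order $\sqrt t$ up to logarithmic factors in the worst case and is polylogarithmic when the nonzero reward gaps are bounded below. The proof rests on a deterministic matrix inequality, from which we deduce that the assignment probabilities track those of a policy that never sees a reward. We also obtain an online variance estimator and inference for the optimal value.
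\end{abstract}

\section{Introduction}

Recommendation systems and adaptive trials revise their decision rules after every response. Their operators want to give most users the best available action. They also want to report afterwards how accurately the effects of the actions have been estimated. When the stream of users is long, both tasks have to be carried out without storing it.

The contextual bandit is the standard model for this problem. At step $t$ one observes a feature $X_t$, takes an action $A_t$ and receives a reward $Y_t$. \citet{cls} combined the $\varepsilon$-greedy policy with inverse probability weighted stochastic gradient descent (SGD). Their main result, Theorem 3.1, asserts that the averaged iterate is asymptotically normal when the features are i.i.d.\ and the exploration rate satisfies $\varepsilon_t\to\varepsilon_\infty>0$. A fixed fraction of users therefore receive an inferior action forever, and the asymptotic variance grows like $1/\varepsilon_\infty$ as this fraction is reduced. The theorem also needs the optimal action to be unique, as Example \ref{ex:tie} below shows.

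Several extensions are known. \citet{chang} allow general gradient weights, which avoids the variance inflation, and treat two exactly equal arms through a modified $\varepsilon$-greedy policy. For linear rewards, \citet{duan} obtain logarithmic regret and root-$t$ inference under covariate diversity, and \citet{szz} prove a root-$t$ normal limit for SGD with dependent data and decaying or zero exploration. Once exploration vanishes, however, a root-$t$ rate is available only if the optimal actions identify the whole parameter by themselves. This fails when an action with its own coefficients is never optimal, or is optimal only within one category of users. Other work reweights an offline estimator. \citet{zjm21} use square-root importance weights, and \citet{guoxu} allow misspecification when the assignment probabilities converge and stay bounded below.

A different approach chooses the policy so that the design matrix is asymptotically nonrandom, which is the stability condition of \citet{laiwei}. Without features, stability holds for upper confidence bound methods \citep{kz} and for Thompson sampling with an inflated variance \citep{halder,yan}. Normal limits are known for LinUCB on the unit ball \citep{fan} and in a small-gap regime \citep{liu}. The closest result to ours is that of \citet{pk}, who stabilize a regularized EXP4 algorithm. They assume a homoscedastic linear model, i.i.d.\ features and finitely many experts, each with a nonsingular design. Their regret, measured against the best mixture of experts, is of order $\sqrt t$ up to logarithms. In that setting information grows linearly in every direction. \citet{directional} identify direction-dependent growth as the obstacle to stability of the full matrix in contextual bandits, and work with a weaker, directional condition.

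In this paper we construct a completely online algorithm that is stable even when information grows linearly in some directions and polylogarithmically in others. Our contributions are as follows.
\begin{enumerate}
\item We prove asymptotic normality, consistency of an online sandwich estimator, and equivalence to the offline estimator, for every sequence $\varepsilon_t\in[0,1]$. The features need not be random, stationary or diverse. The conclusions are uniform, so they cover ties and near ties at every scale (Theorem \ref{thm:main}).
\item We show that each assignment probability agrees with that of a nonadaptive policy, up to a vanishing relative error and a summable absolute error (Theorem \ref{thm:policy}). This goes beyond stability of the design matrix, and it is what allows unknown heteroscedasticity.
\item We show that the regret of the same algorithm adapts to gaps and margins, and we derive inference for the optimal value (Theorems \ref{thm:regret} and \ref{thm:value}).
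\end{enumerate}
To our knowledge, no earlier contextual bandit algorithm combines uniformly valid Wald inference with polylogarithmic gap-dependent regret, even for linear rewards and with unlimited storage. Our class of models is narrower than that of \citet{cls}. We assume a correctly specified single-index mean and bounded features, which covers both of their examples when the covariates are bounded.

Section \ref{sec:algo} describes the algorithm. Sections \ref{sec:para} and \ref{sec:value} treat the parameter and the value, and Section \ref{sec:disc} lists limitations. The proofs are in the Appendix.

\section{The Proposed Algorithm}\label{sec:algo}

\subsection{Online decision making with self-tuned exploration}\label{sec:policy}

Let the actions be $1,\dots,K$ and write $O_t=(X_t,A_t,Y_t)$. The features are \emph{exogenous}: given the entire sequence $X_1,X_2,\dots$, the earlier observations and $A_t$, the law of $Y_t$ depends only on $(X_t,A_t)$. We condition on the features and regard them as a fixed sequence, except where we say that they are i.i.d. The reward model is
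\[
\E(Y\mid X=x,A=a)=\mu(a,x;\beta_0),\qquad \mu(a,x;\beta)=h\{\phi(x,a)^T\beta\},
\]
where the link $h$ and the map $\phi(x,a)\in\R^d$ are known. The parameter space is $\mathcal B=\{\beta:\|\beta\|\le B\}$. We write $\phi_{ta}=\phi(X_t,a)$ and $\phi_t=\phi(X_t,A_t)$.

Put $T_{-1}=0$, and for $k\ge0$ put $T_k=2^{2^k}$ and $\Lambda_k=\log T_k$. Epoch $k$ consists of the steps $T_{k-1}<t\le T_k$. For these steps, $\log t\le\Lambda_k\le2\log t$ when $t\ge2$. Fix $\lambda>0$ and $\gamma>3$, and set $\lambda_k=\lambda\Lambda_k^\gamma$. The policy keeps a $d\times d$ matrix $W$, which is set to $2I$ at the start of each epoch. Nothing else is reset.

Consider a step $t$ in epoch $k$, with current SGD iterate $\hat\beta_{t-1}$. Let $\hat\mu_a=\mu(a,X_t;\hat\beta_{t-1})$ and $\hat\Delta_a=\max_b\hat\mu_b-\hat\mu_a$. For $a=1,\dots,K$ in turn, compute
\begin{equation}\label{eq:W}
q_a=\phi_{ta}^TW^{-1}\phi_{ta},\qquad
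f_a=\exp\Big(-\frac{\hat\Delta_a^2}{\lambda_kq_a}\Big),\qquad
W\leftarrow W+f_a\phi_{ta}\phi_{ta}^T .
\end{equation}
Then draw $A_t$, with fresh randomness, from the distribution $\pi_t$ defined by
\begin{equation}\label{eq:pi}
z_a=\max_b\frac{\hat\mu_b-\hat\mu_a}{\sqrt{\lambda_k\max(q_a,q_b)}},\qquad
g_a=e^{-z_a^2},\qquad
\pi_t(a)=(1-\varepsilon_t)\frac{g_a}{\sum_bg_b}+\frac{\varepsilon_t}{K}.
\end{equation}
The forced exploration rates $\varepsilon_t\in[0,1]$ are predetermined and may all be zero. We have $0\le z_a\le\hat\Delta_a/\sqrt{\lambda_kq_a}$, and an estimated best action has $g_a=1$. Hence
\begin{equation}\label{eq:order}
f_a\le g_a\le K\pi_t(a),\qquad 1\le\textstyle\sum_bg_b\le K.
\end{equation}

Weights that decay exponentially in a squared standardized gap come from Maillard sampling and its linear version \citep{bian,linmed}. Inflating the exploration scale to gain stability follows \citet{halder}. Two further features matter for our analysis. First, \eqref{eq:W} records the unnormalized weight of every action, whichever one is drawn. As a result, the recursion does not amplify errors in the estimated gaps. Second, \eqref{eq:pi} compares two actions on the scale of the less precisely estimated one, so noise in a poorly known action cannot upset the probability of a well known one.

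\subsection{SGD with preconditioning and weighted averaging}

Let $\ell(u;O)$ be a loss in the index $u=\phi(X,A)^T\beta$, with derivatives $\ell'$ and $\ell''$ in $u$. Write $\hat u_t=\phi_t^T\hat\beta_{t-1}$ and $\|v\|_Q^2=v^TQv$. Starting from $\hat\beta_0=0$ and $Q_0=I$, update
\begin{equation}\label{eq:sgd}
\begin{split}
Q_t&=Q_{t-1}+\sum_a\pi_t(a)\phi_{ta}\phi_{ta}^T,\\
\hat\beta_t&=\operatorname*{arg\,min}_{\beta\in\mathcal B}
\big\|\beta-\{\hat\beta_{t-1}-\alpha Q_t^{-1}\phi_t\,\ell'(\hat u_t;O_t)\}\big\|_{Q_t}.
\end{split}
\end{equation}
This is projected SGD with the matrix learning rate $\alpha Q_t^{-1}$. It is a form of the online Newton step of \citet{hazan}, which \citet{jun} used in generalized linear bandits.

The iterate $\hat\beta_t$ drives the decisions. For inference we average the iterates with curvature weights and apply a gradient correction:
\begin{equation}\label{eq:bar}
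\hat H_t=I+\sum_{s\le t}\ell''(\hat u_s;O_s)\phi_s\phi_s^T,\qquad
\bar\beta_t=\hat H_t^{-1}\sum_{s\le t}\phi_s\{\ell''(\hat u_s;O_s)\hat u_s-\ell'(\hat u_s;O_s)\}.
\end{equation}
Running one-step corrections of this kind are familiar for nonadaptive data streams \citep{schifano}. The covariance matrix of $\bar\beta_t$ is estimated by
\begin{equation}\label{eq:sand}
\hat\Gamma_t=\hat H_t^{-1}\hat S_t\hat H_t^{-1},\qquad
\hat S_t=\sum_{s\le t}\ell'(\hat u_s;O_s)^2\phi_s\phi_s^T .
\end{equation}
Equations \eqref{eq:W}, \eqref{eq:pi} and \eqref{eq:sgd}--\eqref{eq:sand} form the algorithm. It needs no horizon and carries $\mathcal O(d^2)$ numbers from one step to the next. With rank-one updates of the inverses, a step costs $\mathcal O(Kd^2+K^2)$ operations and one projection onto $\mathcal B$.

\section{Parameter Inference}\label{sec:para}

Let $\E_{x,a}$ denote expectation given $X=x$ and $A=a$. Put $u_0=\phi(x,a)^T\beta_0$ and
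\[
\iota(x,a)=\E_{x,a}\ell''(u_0;O),\qquad \sigma^2(x,a)=\E_{x,a}\ell'(u_0;O)^2 .
\]
Fix constants $L,m,\nu>0$ and $r\in(1,2]$.

\begin{assumption}\label{as:model}
We have $0<\|\phi(x,a)\|\le1$ and $\|\beta_0\|\le B-1$, and $h$ is $L$-Lipschitz on $[-B,B]$.
\end{assumption}

\begin{assumption}\label{as:loss}
On $[-B,B]$ the loss $\ell(\cdot\,;O)$ is convex and twice differentiable, and a function $R(O)\ge1$ bounds $|\ell'|$, $\ell''$ and the Lipschitz constant of $\ell''$. For all $x$, $a$ and $|u|\le B$,
\[
\E_{x,a}R^{2r}\le L,\qquad \E_{x,a}\ell'(u_0;O)=0,\qquad
\E_{x,a}\ell''(u;O)\ge m,\qquad \sigma^2(x,a)\ge1/L.
\]
The learning rate satisfies $\alpha\ge1/m$.
\end{assumption}

\begin{assumption}\label{as:id}
At the step $t$ at which inference is made, $t^{-1}\sum_{s\le t}\sum_a\phi_{sa}\phi_{sa}^T\succeq\nu I$.
\end{assumption}

The sum in Assumption \ref{as:id} runs over all actions. The assumption says only that a completely randomized trial would identify $\beta_0$, and it corresponds to the positive definite Hessian of \citet{cls}. It places no restriction on where any action is optimal. Some additional conclusions use the tail condition
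\begin{equation}\label{eq:tail}
\E_{x,a}\exp(R^2/L)\le2\quad\text{for all }x,a.
\end{equation}
Unless stated otherwise, $c$, $C$ and $k_0$ are positive constants that depend only on $d,K,B,L,m,r,\nu,\alpha,\lambda,\gamma$.

Define the \emph{reference policy} $\pi_t^\circ$ by running Section \ref{sec:policy} with $\beta_0$ in place of $\hat\beta_{t-1}$ and with its own matrix $W^\circ$. Its other quantities are denoted by $q^\circ,f^\circ,z^\circ,g^\circ$. This policy depends on no action or reward, so it is nonrandom. It is used only in the analysis. Let
\[
H_t=\sum_{s\le t}\sum_a\pi_s^\circ(a)\iota(X_s,a)\phi_{sa}\phi_{sa}^T,\qquad
S_t=\sum_{s\le t}\sum_a\pi_s^\circ(a)\sigma^2(X_s,a)\phi_{sa}\phi_{sa}^T,
\]
and $\Gamma_t=H_t^{-1}S_tH_t^{-1}$. Let $\tilde\beta_t$ be an offline estimator, that is, a minimizer of $\sum_{s\le t}\ell(\phi_s^T\beta;O_s)$ over $\mathcal B$.

\begin{theorem}\label{thm:main}
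Suppose that Assumptions \ref{as:model} to \ref{as:id} hold with fixed constants. The parameter $\beta_0$, the reward distributions, the feature sequence and the sequence $(\varepsilon_s)\subset[0,1]$ are otherwise arbitrary, and they may change with $t$. Then $\|\Gamma_t\|\le C(\log t)^{-\gamma}$ for large $t$, and as $t\to\infty$,
\begin{enumerate}
\item[(i)] $\Gamma_t^{-1/2}(\bar\beta_t-\beta_0)\dto\N(0,I)$;
\item[(ii)] $\Gamma_t^{-1/2}\hat\Gamma_t\Gamma_t^{-1/2}\pto I$;
\item[(iii)] $\Gamma_t^{-1/2}(\bar\beta_t-\tilde\beta_t)\pto0$.
\end{enumerate}
\end{theorem}

Because the problem may change with $t$, the theorem is a uniform statement. With $\Phi$ the standard normal distribution function, (i) and (ii) give
\[
\sup\ \sup_{v\ne0}\ \sup_{y\in\R}\bigg|P\bigg\{\frac{v^T(\bar\beta_t-\beta_0)}{(v^T\hat\Gamma_tv)^{1/2}}\le y\bigg\}-\Phi(y)\bigg|\to0,
\]
where the outer supremum is over all problems that satisfy the assumptions at step $t$. The user need not know the rate at which a given contrast is estimated. By (iii), nothing is lost to first order by discarding the data. The theorem follows from a property of the policy.

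\begin{theorem}\label{thm:policy}
Suppose that Assumptions \ref{as:model} and \ref{as:loss} hold, and let $\kappa=(\gamma-3)/3$. For each $k\ge k_0$ there is an event $\Omega_k$ with $P(\Omega_k^c)\le C\Lambda_k^{-\kappa}$ on which
\[
|\pi_t(a)-\pi_t^\circ(a)|\le C\Lambda_k^{-\kappa}\pi_t^\circ(a)+CT_k^{-2}
\quad\text{for all $a$ and all $t$ in epoch $k$.}
\]
Under \eqref{eq:tail}, $P(\Omega_k^c)\le CT_k^{-2}$.
\end{theorem}

Since $\Lambda_k=2^k\log2$, almost surely only finitely many $\Omega_k$ fail. To compare with earlier results we now take i.i.d.\ features. Let $\mathcal A^*(x)$ be the set of optimal actions at $x$, and for $\varepsilon_\infty\in[0,1]$ put
\[
\pi^*(a\mid x)=(1-\varepsilon_\infty)\frac{I\{a\in\mathcal A^*(x)\}}{|\mathcal A^*(x)|}+\frac{\varepsilon_\infty}{K}.
\]
Let $H=\E\sum_a\pi^*(a\mid X)\iota(X,a)\phi(X,a)\phi(X,a)^T$, and define $S$ in the same way with $\sigma^2$ in place of $\iota$.

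\begin{corollary}\label{cor:iid}
Suppose that Assumptions \ref{as:model} and \ref{as:loss} hold, the features are i.i.d., $\varepsilon_t\to\varepsilon_\infty\ge0$ and $H$ is nonsingular. Then
\[
\sqrt t(\bar\beta_t-\beta_0)\dto\N(0,H^{-1}SH^{-1}).
\]
If $K=2$, $\varepsilon_\infty>0$, ties have probability zero and $\sigma^2/\iota$ is constant, then this covariance matrix is no larger than the one in Theorem 3.1 of \citet{cls}.
\end{corollary}

The ratio $\sigma^2/\iota$ is constant when the loss is a multiple of the true negative log-likelihood. For $\varepsilon_\infty>0$, the gain from dropping inverse probability weights was found by \citet{chang}. Theorem \ref{thm:main} continues to apply when $H$ is singular.

\begin{example}[Linear reward model]
Take $h(u)=u$ and $\ell(u;O)=(Y-u)^2/2$. Assumption \ref{as:loss} holds with $R=1+B+|Y|$ and $\alpha=m=1$ if the noise has bounded conditional moments of some order above two and conditional variance bounded below. The variance may otherwise depend on $(x,a)$ in any way.
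\end{example}

\begin{example}[Logistic reward model]
For binary rewards take $h(u)=1/(1+e^{-u})$ and $\ell(u;O)=\log(1+e^u)-Yu$. Assumption \ref{as:loss} and \eqref{eq:tail} hold with $R=1$, $m=e^B/(1+e^B)^2$, $\alpha=1/m$ and $L$ large enough. Here $\bar\beta_t$ is asymptotically equivalent to the maximum likelihood estimator.
\end{example}

\begin{example}[Tied actions]\label{ex:tie}
Take two actions, an intercept for each and no other covariate. Let the rewards be $\N(0,1)$ under both actions, use the quadratic loss, and let $\varepsilon_t=\varepsilon\in(0,1)$. Theorem 3.1 of \citet{cls} assigns the two coordinates of their estimator the asymptotic variances $2/(2-\varepsilon)$ and $2/\varepsilon$. Their algorithm, however, starts symmetrically and treats the actions symmetrically unless the two averaged estimates are equal. For $t\ge1$ that event has probability zero, because the difference of the estimates is a nonconstant affine function of $Y_t$. The two coordinates thus have the same law at every step, so the stated limit cannot hold. Theorem \ref{thm:main} covers this example and every sequence of alternatives that approaches it.
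\end{example}

\section{Regret and Value Inference}\label{sec:value}

Define the gap $\Delta(x,a)=\max_b\mu(b,x;\beta_0)-\mu(a,x;\beta_0)$ and write $\Delta_{ta}=\Delta(X_t,a)$. The regret is $\Reg_t=\sum_{s\le t}\sum_a\pi_s(a)\Delta_{sa}$. Some of the results in this section use the margin condition of \citet{cls}.

\begin{assumption}\label{as:margin}
The features are i.i.d., and there are $C_0,\tau>0$ such that $P\{0<\Delta(X,a)\le\delta\}\le C_0\delta^\tau$ for all $a$ and all $\delta>0$.
\end{assumption}

\begin{theorem}\label{thm:regret}
Under Assumptions \ref{as:model} and \ref{as:loss}, $\Reg_t=O_P(1+\rho_t+\sum_{s\le t}\varepsilon_s)$, where one may take
\begin{enumerate}
\item[(a)] $\rho_t=\sqrt t\,(\log t)^{1+\gamma/2}$ in all cases;
\item[(b)] $\rho_t=\delta^{-1}(\log t)^{\gamma+2}$ if every nonzero $\Delta_{sa}$ is at least $\delta$;
\item[(c)] $\rho_t=t^{1/(2+\tau)}(\log t)^{\gamma+2}$ under Assumption \ref{as:margin};
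\item[(d)] $\rho_t=(\log t)^{\gamma+1}$ under Assumption \ref{as:margin} with $\tau=1$, if $\E\,\phi(X,a^*(X))\phi(X,a^*(X))^T$ is nonsingular for some optimal rule $a^*$.
\end{enumerate}
Under \eqref{eq:tail}, $\E\Reg_t$ satisfies the same bounds. The bounds (a) and (b) are uniform over problems. In (c) and (d) the constants also depend on the feature distribution and the gaps.
\end{theorem}

Let $V=\E\max_a\mu(a,X;\beta_0)$ be the optimal value. The bound in (c) is $o(\sqrt t)$ for every $\tau>0$, so $V$ can be estimated without weights. Put
\[
\hat V_t=\frac1t\sum_{s\le t}Y_s,\qquad \hat\eta_t^2=\frac1t\sum_{s\le t}Y_s^2-\hat V_t^2 .
\]
\citet{duan} used the sample mean for this purpose in linear models with diverse covariates. Here diversity is not needed.

\begin{theorem}\label{thm:value}
Suppose that Assumptions \ref{as:model}, \ref{as:loss} and \ref{as:margin} hold, $\E_{x,a}|Y|^{2r}\le L$ for all $x,a$, and $\sum_{s\le t}\varepsilon_s=o(\sqrt t)$. Then $\sqrt t(\hat V_t-V)\dto\N(0,\eta^2)$ and $\hat\eta_t^2\pto\eta^2$, where
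\[
\eta^2=\E\bigg\{\frac1{|\mathcal A^*(X)|}\sum_{a\in\mathcal A^*(X)}\E_{X,a}Y^2\bigg\}-V^2 .
\]
\end{theorem}

When the optimal action is unique, $\eta^2$ is the variance of the reward under the optimal rule itself. The factor $2/(2-\varepsilon_\infty)$ in Theorem 4.1 of \citet{cls} is no longer present.

\section{Discussions}\label{sec:disc}

We have shown that a completely online algorithm can have small regret and still support ordinary Wald inference, uniformly over the parameter and the features. Several limitations remain.

\begin{enumerate}
\item \textit{Precision.} With $\varepsilon_t=0$, a contrast that involves a clearly inferior action may be estimated only at a polylogarithmic rate. A trade-off of this kind is unavoidable \citep{ma}. Since $\pi_t^\circ(a)\ge\varepsilon_t/K$, any schedule $\varepsilon_t$ can be added to shorten the intervals without affecting their validity.
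\item \textit{Logarithmic factors.} We do not claim that $\gamma>3$ is necessary. Algorithms designed for diverse covariates reach $\mathcal O(\log t)$ regret, which is smaller than Theorem \ref{thm:regret}(d). The error bound in Theorem \ref{thm:policy} decays slowly, and we have not studied finite-sample performance numerically.
\item \textit{Other models.} Our proofs do not cover unbounded features, misspecified means, general nonlinear parametrizations, or features that react to earlier actions.
\end{enumerate}

\appendix
\section{Proof of Main Results}

Let $\F_t$ be generated by all the features and by $O_1,\dots,O_t$. Then $\pi_t$ and $Q_t$ are $\F_{t-1}$-measurable. We use four standard facts.
\begin{enumerate}
\item[(F1)] A nonnegative supermartingale $Z$ satisfies $P(\sup_sZ_s\ge x)\le\E Z_0/x$.
\item[(F2)] For real martingale differences and $1\le r\le2$, $\E|\sum_sD_s|^r\le2\sum_s\E|D_s|^r$ \citep{vbe}.
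\item[(F3)] Suppose that a martingale difference array in $\R^d$ satisfies $\sum_s\E(\|D_s\|^{2r}\mid\text{past})\pto0$ for some $r>1$, and $\sum_s\E(D_sD_s^T\mid\text{past})\pto\Sigma$ for a constant matrix $\Sigma$. Then $\sum_sD_s\dto\N(0,\Sigma)$. This is Corollary 3.1 of \citet{hall} with the Cram\'er--Wold device.
\item[(F4)] A sum of $n$ i.i.d.\ positive semidefinite $d\times d$ matrices, with norm at most one and mean at least $c_0I$, is at least $(c_0n/2)I$ with probability at least $1-de^{-c_0n/8}$ \citep{tropp}.
\end{enumerate}

\subsection{Two lemmas}

The first lemma adapts the usual analysis of the online Newton step. Put $e_{ta}=\phi_{ta}^T(\hat\beta_{t-1}-\beta_0)$, $e_t=e_{t,A_t}$ and $R_t=R(O_t)$, and define
\[
E_t=\sum_a\pi_t(a)e_{ta}^2,\qquad M_t=\|\hat\beta_t-\beta_0\|_{Q_t}^2+\frac12\sum_{s\le t}E_s .
\]

\begin{lemma}\label{lem:sgd}
Under Assumptions \ref{as:model} and \ref{as:loss}, for $t\ge2$ and $x>0$ we have $\E M_t\le C\log t$ and $P(\max_{s\le t}M_s>x)\le Cx^{-1}\log t$. Under \eqref{eq:tail} this probability is at most $t^Ce^{-cx}$.
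\end{lemma}

\begin{proof}
Let $v_t=\phi_t^TQ_t^{-1}\phi_t\le1$ and $D_t=-2\alpha e_t\ell'(\hat u_t;O_t)+\alpha^2\ell'(\hat u_t;O_t)^2v_t$. The projection in \eqref{eq:sgd} does not increase the $Q_t$-distance to $\beta_0$, and $\|\hat\beta_{t-1}-\beta_0\|_{Q_t}^2=\|\hat\beta_{t-1}-\beta_0\|_{Q_{t-1}}^2+E_t$. Hence
\[
M_t-M_{t-1}\le\tfrac32E_t+D_t .
\]
Assumption \ref{as:loss} gives $(u-u_0)\E_{x,a}\ell'(u;O)\ge m(u-u_0)^2$. Therefore $\E(D_t\mid\F_{t-1})\le-2E_t+Cw_t$, where
\[
w_t=\E(v_t\mid\F_{t-1})=\tr\{Q_t^{-1}(Q_t-Q_{t-1})\}\le\log\det Q_t-\log\det Q_{t-1}.
\]
In particular $\sum_{s\le t}w_s\le d\log(1+t)$. Thus $M_s+C\{d\log(1+t)-\sum_{j\le s}w_j\}$, $0\le s\le t$, is a nonnegative supermartingale, and $M_0\le B^2$. This gives the first claim, and (F1) gives the second.

Now assume \eqref{eq:tail}. We have $|D_t|\le C(|e_t|+v_t)R_t^2$ and $|e_t|\le2B$. Using $e^y\le1+y+y^2e^{|y|}$, for a small enough constant $\theta>0$ we get
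\[
\log\E(e^{\theta D_t}\mid\F_{t-1})\le\theta(-2E_t+Cw_t)+C\theta^2(E_t+w_t)\le\theta(-\tfrac32E_t+C'w_t).
\]
So $\exp\{\theta(M_s-C'\sum_{j\le s}w_j)\}$ is a supermartingale, and (F1) gives the last claim.
\end{proof}

The second lemma is the main step. For positive definite matrices let
\[
J(W_1,W_2)=\tr(W_1W_2^{-1})+\tr(W_2W_1^{-1})-2d,
\]
which is twice the Jeffreys divergence between the corresponding centered normal laws. If $e^{y_1},\dots,e^{y_d}$ are the eigenvalues of $W_1W_2^{-1}$, then $J=\sum_i(2\cosh y_i-2)\ge\sum_iy_i^2$. Consequently
\begin{equation}\label{eq:ratio}
\bigg|\log\frac{\phi^TW_1^{-1}\phi}{\phi^TW_2^{-1}\phi}\bigg|\le J(W_1,W_2)^{1/2}\qquad\text{for all }\phi\ne0 .
\end{equation}

\begin{lemma}\label{lem:key}
Let $W_1,W_2\succeq2I$, $0<\|\phi\|\le1$ and $\delta_1,\delta_2\ge0$. Put $q_i=\phi^TW_i^{-1}\phi$ and $f_i=\exp(-\delta_i^2/q_i)$. Then
\[
J(W_1+f_1\phi\phi^T,\;W_2+f_2\phi\phi^T)\le J(W_1,W_2)+3\max(f_1,f_2)(\delta_1-\delta_2)^2 .
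\]
\end{lemma}

\begin{proof}
Let $x_i=f_iq_i$, $y=x_2-x_1$ and $\rho=q_1/q_2$. Note that $q_i\le1/2$. By the Sherman--Morrison formula, the change in $\tr(W_2W_1^{-1})$ is
\[
\frac{f_2q_1-f_1\phi^TW_1^{-1}W_2W_1^{-1}\phi}{1+x_1}\le\frac{f_2q_1-f_1q_1^2/q_2}{1+x_1}=\frac{\rho y}{1+x_1},
\]
where the inequality is Cauchy--Schwarz. Adding the same bound with the indices exchanged shows that $J$ increases by at most $y\Theta$, where
\[
\Theta=\frac{\rho}{1+x_1}-\frac{1}{\rho(1+x_2)} .
\]
There is nothing to prove if $y=0$, so by symmetry assume $y>0$.

Put $s=q_2(e^{-\delta_2^2/q_2}-e^{-\delta_1^2/q_2})_+$. If $\delta_1\le\delta_2$ then $s=0$. Otherwise
\[
s=\int_{\delta_2}^{\delta_1}2ue^{-u^2/q_2}\,du\le\sqrt{f_2}\,(\delta_1-\delta_2)\sup_{u\ge0}2ue^{-u^2/(2q_2)}=2\sqrt{f_2q_2/e}\,(\delta_1-\delta_2).
\]
Moreover, the derivative of $q\mapsto qe^{-\delta_1^2/q}$ lies in $[0,1]$. Since $2/e<3/4$, we obtain
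\begin{equation}\label{eq:sy}
s^2\le\tfrac34f_2(\delta_1-\delta_2)^2,\qquad y\le s+(q_2-q_1)_+ .
\end{equation}

\emph{Case $\rho>1$.} Here $y\le s$, and
\[
\Theta=\frac{\rho-\rho^{-1}}{1+x_1}+\frac{y}{\rho(1+x_1)(1+x_2)}\le\rho-\rho^{-1}+y .
\]
Using $1-v\le\log(1/v)$ and then Cauchy--Schwarz,
\[
y\le q_2(f_2-f_1)\le q_2f_2\Big(\frac{\delta_1^2}{q_1}-\frac{\delta_2^2}{q_2}\Big)\le q_2f_2\frac{(\delta_1-\delta_2)^2}{q_1-q_2}.
\]
Also $\rho-\rho^{-1}=(q_1-q_2)(q_1+q_2)/(q_1q_2)\le2(q_1-q_2)/q_2$. Hence $y\Theta\le2f_2(\delta_1-\delta_2)^2+s^2\le3f_2(\delta_1-\delta_2)^2$.

\emph{Case $\rho\le1$.} We may assume $\Theta>0$, which means $\rho^2>(1+x_1)/(1+x_2)\ge1-y$. Then $q_2-q_1=q_2(1-\rho)\le(1-\rho^2)/2\le y/2$, and \eqref{eq:sy} gives $y\le2s$. Furthermore,
\[
\Theta=\frac{\rho-\rho^{-1}}{1+x_2}+\frac{\rho y}{(1+x_1)(1+x_2)}\le y .
\]
Hence $y\Theta\le4s^2\le3f_2(\delta_1-\delta_2)^2$.
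\end{proof}

\subsection{Proof of Theorem \ref{thm:policy}}

\begin{proof}
Fix a large $k$ and write $T=T_k$ and $\Lambda=\Lambda_k$, so that $\lambda_k=\lambda\Lambda^{3+3\kappa}$. Let $\Omega_k=\{\max_{s\le T}M_s\le\Lambda^{1+\kappa}\}$. Lemma \ref{lem:sgd} gives both bounds on $P(\Omega_k^c)$. The rest of the argument is deterministic and takes place on $\Omega_k$. At a step $t$ of the epoch we drop the index $t$ and write $\mu_a=\mu(a,X_t;\beta_0)$.

\emph{Step 1: the estimation errors are small on the scale of the policy.}
By \eqref{eq:order}, every matrix $W$ used during step $t$ satisfies
\[
W\preceq2I+K(Q_{t-1}-I)+KI\preceq(K+2)Q_{t-1}.
\]
Thus $e_a^2\le M_{t-1}\phi_{ta}^TQ_{t-1}^{-1}\phi_{ta}\le(K+2)\Lambda^{1+\kappa}q_a$, and
\begin{equation}\label{eq:zeta}
|\hat\mu_a-\mu_a|\le L|e_a|\le\zeta\sqrt{\lambda_kq_a},\qquad\text{where }\zeta=C\Lambda^{-1-\kappa}.
\end{equation}

\emph{Step 2: comparison of the weights at one step.}
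Let $J_t$ be the value of $J(W,W^\circ)$ at the start of step $t$. Apply Lemma \ref{lem:key} with $\delta_1=\hat\Delta_a/\sqrt{\lambda_k}$ and $\delta_2=\Delta_a/\sqrt{\lambda_k}$. All gaps lie in $[0,2LB]$, so each of the $K$ updates in \eqref{eq:W} increases $J$ by at most $C/\lambda_k$. By \eqref{eq:ratio},
\[
|\log(q_a/q_a^\circ)|\le\omega_t:=(J_t+C/\lambda_k)^{1/2}\quad\text{for all }a.
\]
Suppose that $\Lambda(\omega_t+\zeta)\le1$. Let $\tilde z_a$ be defined as $z_a$ is, with the true means $\mu_b$ but with the actual values $q_b$. By \eqref{eq:zeta}, $|z_a-\tilde z_a|\le2\zeta$. We also have $e^{-\omega_t/2}z_a^\circ\le\tilde z_a\le e^{\omega_t/2}z_a^\circ$. Therefore
\[
|z_a-z_a^\circ|\le4\zeta+\omega_t\min(z_a,z_a^\circ).
\]
If $\min(z_a,z_a^\circ)^2>2\Lambda$, then both $g_a$ and $g_a^\circ$ are below $T^{-2}$. Otherwise $|z_a^2-(z_a^\circ)^2|\le C\Lambda(\omega_t+\zeta)\le C$. In both cases,
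\begin{equation}\label{eq:g}
|g_a-g_a^\circ|\le C\Lambda(\omega_t+\zeta)\min(g_a,g_a^\circ)+T^{-2}.
\end{equation}

\emph{Step 3: induction over the epoch.}
At the first step of the epoch $J_t=0$. Suppose that $J_s\le\Lambda^{-2-\kappa}$ at all steps $s\le t$ of the epoch. At each of them $\Lambda(\omega_s+\zeta)\le C\Lambda^{-\kappa/2}$. For $k\ge k_0$, \eqref{eq:g} then applies and gives $g_a^\circ\le2g_a+T^{-2}$.

This has two consequences. By \eqref{eq:order}, $\max(f_a,f_a^\circ)\le2g_a+T^{-2}$. Also, a truly optimal action $a^*$ has $g_{a^*}^\circ=1$ and hence $g_{a^*}\ge1/3$. An estimated best action $\hat a$ has $g_{\hat a}=1$, and
\[
|\hat\Delta_a-\Delta_a|\le L(|e_a|+|e_{\hat a}|+|e_{a^*}|).
\]
Lemma \ref{lem:key} and \eqref{eq:order} now show that the increase of $J$ during step $s$ is at most
\[
\frac3{\lambda_k}\sum_a\max(f_a,f_a^\circ)(\hat\Delta_a-\Delta_a)^2
\le\frac C{\lambda_k}\Big(\sum_ag_ae_a^2+T^{-2}\Big)\le\frac C{\lambda_k}(E_s+T^{-2}).
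\]
On $\Omega_k$ we have $\sum_{s\le T}E_s\le2\Lambda^{1+\kappa}$. So at the end of step $t$ the divergence is at most $C\Lambda^{-2-2\kappa}$, which is below $\Lambda^{-2-\kappa}$ for $k\ge k_0$. This closes the induction and shows that $\omega_t\le C\Lambda^{-1-\kappa}$ throughout the epoch.

Now \eqref{eq:g} gives $|g_a-g_a^\circ|\le C\Lambda^{-\kappa}g_a^\circ+T^{-2}$. Both normalizing sums lie in $[1,K]$, so
\[
\bigg|\frac{g_a}{\sum_bg_b}-\frac{g_a^\circ}{\sum_bg_b^\circ}\bigg|
\le|g_a-g_a^\circ|+g_a^\circ\sum_b|g_b-g_b^\circ|\le C\Lambda^{-\kappa}g_a^\circ+CT^{-2}.
\]
The theorem follows because $g_a^\circ\le K\pi_t^\circ(a)$.
\end{proof}

\subsection{Properties of the reference policy}

Let $G_t=\sum_{s\le t}\sum_a\pi_s^\circ(a)\phi_{sa}\phi_{sa}^T$. From here on we restore the time index in $q^\circ_{sa}$, $f^\circ_{sa}$ and $g^\circ_{sa}$.

\begin{lemma}\label{lem:ref}
Suppose that Assumptions \ref{as:model} and \ref{as:loss} hold.
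\begin{enumerate}
\item[(a)] If Assumption \ref{as:id} holds at a step $t\ge C$, then $G_t\succeq c(\log t)^\gamma I$.
\item[(b)] For $t\ge2$, $\sum_{s\le t}\sum_ag_{sa}^\circ\Delta_{sa}^2\le C(\log t)^{\gamma+2}$.
\item[(c)] If the features are i.i.d.\ and $t^{-1}\sum_{s\le t}|\varepsilon_s-\varepsilon_\infty|\to0$, then $t^{-1}\sum_{s\le t}\sum_a|\pi_s^\circ(a)-\pi^*(a\mid X_s)|\to0$ almost surely. The same holds with $\pi_s$ in place of $\pi_s^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a unit vector $v$ and put $w=2+Kv^TG_tv$. By \eqref{eq:order}, every $W^\circ$ up to step $t$ is at most $2I+KG_t$, so $(v^T\phi_{sa})^2\le wq_{sa}^\circ$. Split $\sum_{s\le t}\sum_a(v^T\phi_{sa})^2$ into three parts. The pairs with $s\le\sqrt t$ contribute at most $K\sqrt t$. The pairs with $f_{sa}^\circ\ge e^{-1}$ have $\pi_s^\circ(a)\ge1/(eK)$ and contribute at most $ew$. Each remaining pair, with $s$ in epoch $k$, has $q_{sa}^\circ<\Delta_{sa}^2/\lambda_k\le C(\log t)^{-\gamma}$. Thus
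\[
\nu t\le K\sqrt t+ew+Ctw(\log t)^{-\gamma},
\]
which forces $w\ge c(\log t)^\gamma$ for large $t$.

(b) In epoch $k$, each update multiplies $\det W^\circ$ by $1+f_{sa}^\circ q_{sa}^\circ$. Since $x\le2\log(1+x)$ on $[0,1]$, the sum of $f_{sa}^\circ q_{sa}^\circ$ over the epoch is at most $2d\log(1+KT_k)\le C\Lambda_k$.

Let $b$ be optimal at step $s$, so that $f_{sb}^\circ=1$. If $q_{sa}^\circ<q_{sb}^\circ$, then
\[
g_{sa}^\circ\Delta_{sa}^2\le\Delta_{sa}^2\exp\{-\Delta_{sa}^2/(\lambda_kq_{sb}^\circ)\}\le\lambda_kf_{sb}^\circ q_{sb}^\circ .
\]
Otherwise $g_{sa}^\circ=f_{sa}^\circ$, and the inequality $x\log(1/x)\le x\Lambda_k+1/T_k$ gives
\[
g_{sa}^\circ\Delta_{sa}^2=\lambda_kq_{sa}^\circ f_{sa}^\circ\log(1/f_{sa}^\circ)\le\lambda_k(\Lambda_kf_{sa}^\circ q_{sa}^\circ+1/T_k).
\]
Epoch $k$ therefore contributes at most $C\lambda_k\Lambda_k^2$. These bounds grow geometrically in $k$, which proves (b).

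(c) Optimal actions have $g_{sa}^\circ=1$. For any $\delta>0$, the average in question is therefore at most
\[
\frac Ct\sum_{s\le t}\Big(|\varepsilon_s-\varepsilon_\infty|+\sum_aI\{0<\Delta_{sa}\le\delta\}+\delta^{-2}\sum_ag_{sa}^\circ\Delta_{sa}^2\Big).
\]
Let $t\to\infty$, using (b) and the strong law of large numbers, and then let $\delta\downarrow0$. The claim for $\pi_s$ follows from Theorem \ref{thm:policy} and the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:iid}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\psi_{sa}=G_t^{-1/2}\phi_{sa}$, $\psi_s=\psi_{s,A_s}$ and $b_t=\|G_t^{-1}\|$. By Lemma \ref{lem:ref}(a),
\[
\|\psi_{sa}\|^2\le b_t\le C(\log t)^{-\gamma},\qquad\sum_{s\le t}\sum_a\pi_s^\circ(a)\|\psi_{sa}\|^2=d .
\]
The nonrandom matrices $\tilde H=G_t^{-1/2}H_tG_t^{-1/2}$ and $\tilde S=G_t^{-1/2}S_tG_t^{-1/2}$ have eigenvalues in $[c,C]$. So does $\tilde\Gamma=\tilde H^{-1}\tilde S\tilde H^{-1}=G_t^{1/2}\Gamma_tG_t^{1/2}$, and hence $\|\Gamma_t\|\le Cb_t$. It suffices to prove (i)--(iii) along subsequences on which $\tilde H$, $\tilde S$ and the bounded matrix $\Gamma_t^{-1/2}G_t^{-1/2}$ converge. Write $u_{0s}=\phi_s^T\beta_0$ and $\xi_s=\ell'(u_{0s};O_s)$.

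\emph{Step 1: a law of large numbers.}
Let $Z_t=\sum_{s\le t}\sum_a|\pi_s(a)-\pi_s^\circ(a)|\,\|\psi_{sa}\|^2$ and fix $j\ge k_0$. The event $\bigcap_{k>j}\Omega_k$ has probability at least $1-C\Lambda_j^{-\kappa}$. On it, Theorem \ref{thm:policy} gives
\[
Z_t\le2T_jb_t+C\Lambda_j^{-\kappa}+Cb_t .
\]
Letting $t\to\infty$ and then $j\to\infty$ shows that $Z_t\pto0$. We claim that for any function $F(O)$ with $\E_{x,a}|F|^r\le C$,
\begin{equation}\label{eq:lln}
\sum_{s\le t}F(O_s)\psi_s\psi_s^T=\sum_{s\le t}\sum_a\pi_s^\circ(a)(\E_{X_s,a}F)\psi_{sa}\psi_{sa}^T+o_P(1).
\end{equation}
Replacing $\pi_s^\circ$ by $\pi_s$ on the right changes the sum by at most $CZ_t$. The difference of the two sums is then a martingale. Multiply its $s$th increment by the $\F_{s-1}$-measurable indicator of $\sum_{i\le s}\sum_a\pi_i(a)\|\psi_{ia}\|^2\le d+1$. This changes nothing when $Z_t\le1$. By (F2), each entry of the resulting sum has $r$th absolute moment at most $C(d+1)b_t^{r-1}\to0$. This proves \eqref{eq:lln}.

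\emph{Step 2: the score.}
Let $N_t=\sum_{s\le t}\xi_s\psi_s$. Its summands are martingale differences. Their conditional covariances add up to $\tilde S+O(Z_t)$, and their conditional $2r$th moments add up to at most $Cb_t^{r-1}(d+Z_t)$. By (F3),
\begin{equation}\label{eq:score}
\tilde S^{-1/2}N_t\dto\N(0,I).
\end{equation}

\emph{Step 3: the plugin matrices.}
By Lemma \ref{lem:sgd}, $U_t:=\sum_{s\le t}R_s^2e_s^2$ has expectation at most $C\log t$. Since $\gamma>2$, we get $b_t^{1/2}U_t\pto0$. By \eqref{eq:lln}, the sums of $\|\psi_s\|^2$, $\xi_s^2\|\psi_s\|^2$ and $R_s\|\psi_s\|^2$ are $O_P(1)$. Both $|\ell'(\hat u_s;O_s)-\xi_s|$ and $|\ell''(\hat u_s;O_s)-\ell''(u_{0s};O_s)|$ are at most $R_s|e_s|$, and
\[
\sum_{s\le t}R_s^2e_s^2\|\psi_s\|^2\le b_tU_t\pto0 .
\]
By Cauchy--Schwarz, replacing $\hat u_s$ by $u_{0s}$ changes the normalized versions of $\hat H_t$ and $\hat S_t$ by $o_P(1)$. Applying \eqref{eq:lln} with $F=\ell''(u_0;O)$ and with $F=\ell'(u_0;O)^2$ gives
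\begin{equation}\label{eq:plug}
G_t^{-1/2}\hat H_tG_t^{-1/2}=\tilde H+o_P(1),\qquad G_t^{-1/2}\hat S_tG_t^{-1/2}=\tilde S+o_P(1).
\end{equation}
Thus $G_t^{1/2}\hat\Gamma_tG_t^{1/2}=\tilde\Gamma+o_P(1)$, which proves (ii).

\emph{Step 4: the online estimator.}
From \eqref{eq:bar},
\[
\hat H_t(\bar\beta_t-\beta_0)=-\beta_0-\sum_{s\le t}\xi_s\phi_s
+\sum_{s\le t}\{\xi_s-\ell'(\hat u_s;O_s)+\ell''(\hat u_s;O_s)e_s\}\phi_s .
\]
By Taylor's theorem the term in braces is at most $R_se_s^2/2$ in absolute value. After multiplication by $G_t^{-1/2}$, the first and last terms have total norm at most $b_t^{1/2}(B+U_t)=o_P(1)$. With \eqref{eq:plug} this gives
\begin{equation}\label{eq:lin}
G_t^{1/2}(\bar\beta_t-\beta_0)=-\tilde H^{-1}N_t+o_P(1).
\end{equation}
The nonrandom matrix $\Gamma_t^{-1/2}G_t^{-1/2}\tilde H^{-1}\tilde S^{1/2}$ is orthogonal, so (i) follows from \eqref{eq:score}.

\emph{Step 5: the offline estimator.}
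The vector $G_t^{1/2}(\tilde\beta_t-\beta_0)$ minimizes the convex function
\[
\mathcal L_t(v)=\sum_{s\le t}\{\ell(u_{0s}+\psi_s^Tv;O_s)-\ell(u_{0s};O_s)\}
\]
over a convex set. This set contains the ball of radius $b_t^{-1/2}$, because $\|\beta_0\|\le B-1$. The remainder in the second-order expansion of $\mathcal L_t$ is at most $\|v\|^3b_t^{1/2}\sum_sR_s\|\psi_s\|^2$. By \eqref{eq:lln}, $\mathcal L_t(v)=N_t^Tv+v^T\tilde Hv/2+o_P(1)$ uniformly on bounded sets.

The quadratic is minimized at $v_t=-\tilde H^{-1}N_t=O_P(1)$. For any fixed $\delta>0$, with probability tending to one, $\mathcal L_t>\mathcal L_t(v_t)$ on the sphere $\|v-v_t\|=\delta$. Convexity then puts every minimizer inside that sphere. Hence $\tilde\beta_t$ also satisfies \eqref{eq:lin}, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Since $\E\sum_a\phi(X,a)\phi(X,a)^T\succeq cH\succ0$, there is a $\nu>0$ for which Assumption \ref{as:id} holds for all large $t$, almost surely. By Lemma \ref{lem:ref}(c) and the strong law, $H_t/t\to H$ and $S_t/t\to S$ almost surely. Theorem \ref{thm:main} gives the limit conditionally on almost every feature sequence, and dominated convergence removes the conditioning.

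For the comparison, let $\sigma^2=\sigma_0^2\iota$, so that $H^{-1}SH^{-1}=\sigma_0^2H^{-1}$. The covariance matrix of \citet{cls} is $\sigma_0^2H_1^{-1}H_2H_1^{-1}$, where $H_1=\E\sum_a\iota\phi\phi^T/2$ and $H_2=\E\sum_a\iota\phi\phi^T/(4\pi^*)$. With $\chi=(\sqrt{\pi^*}\phi^T,\ \phi^T/(2\sqrt{\pi^*}))^T$,
\[
\begin{pmatrix}H&H_1\\H_1&H_2\end{pmatrix}=\E\sum_a\iota\chi\chi^T\succeq0 .
\]
Taking the Schur complement gives $H_2\succeq H_1H^{-1}H_1$, as required.
\end{proof}

\subsection{Proof of Theorems \ref{thm:regret} and \ref{thm:value}}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Put $\mathcal R_t=\sum_{s\le t}\sum_ag_{sa}^\circ\Delta_{sa}$. The gaps are bounded and $\pi_s^\circ(a)\le g_{sa}^\circ+\varepsilon_s/K$. By Theorem \ref{thm:policy},
\[
\Reg_t\le C\Big(1+\sum_{s\le t}\varepsilon_s+\mathcal R_t+\sum_{k\ge k_0}T_kI\{\Omega_k^c\}\Big).
\]
The last sum is uniformly bounded in probability, because $\sum_{k>j}P(\Omega_k^c)\le C\Lambda_j^{-\kappa}$. Under \eqref{eq:tail} it has bounded expectation. It remains to bound $\mathcal R_t$, or its mean when the features are random.

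Part (a) follows from Lemma \ref{lem:ref}(b) and Cauchy--Schwarz. For any $\delta>0$ the same lemma gives
\[
\mathcal R_t\le C\delta^{-1}(\log t)^{\gamma+2}+\delta\sum_{s\le t}\sum_aI\{0<\Delta_{sa}\le\delta\}.
\]
This proves (b). Taking expectations with $\delta=t^{-1/(2+\tau)}$ proves (c).

For (d), consider a step $s$ that is preceded by $n\ge1$ steps of its epoch $k$. Optimal actions enter $W^\circ$ with weight one. By (F4), $W^\circ\succeq cnI$ at the start of step $s$, except on an event that has probability at most $de^{-cn}$ and is independent of $X_s$. Outside this event, $g_{sa}^\circ\le\exp(-\Delta_{sa}^2/\delta^2)$ with $\delta^2=\lambda_k/(cn)$. The margin condition gives
\[
\E\,\Delta_{sa}e^{-\Delta_{sa}^2/\delta^2}\le\sum_{j\ge0}C_0(j+1)^2\delta^2e^{-j^2}\le C\lambda_k/n .
\]
Summing over $n$ bounds the expected contribution of epoch $k$ by $C\lambda_k\Lambda_k$. Summing over the epochs proves (d).
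\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
By Theorem \ref{thm:regret}(c), $\Reg_t=o_P(\sqrt t)$. The process $\Reg_t$ is the compensator of $\sum_{s\le t}\Delta_{s,A_s}$. Stopping just before it exceeds $y$ and applying Markov's inequality gives
\[
P\Big(\sum_{s\le t}\Delta_{s,A_s}>x\Big)\le y/x+P(\Reg_t>y).
\]
So $\sum_{s\le t}\Delta_{s,A_s}=o_P(\sqrt t)$ as well. With $D_s=Y_s+\Delta_{s,A_s}-V$ we obtain
\[
\sqrt t(\hat V_t-V)=t^{-1/2}\sum_{s\le t}D_s+o_P(1).
\]
The $D_s$ have bounded $2r$th moments and are martingale differences for the filtration $\mathcal G_s=\sigma(O_1,\dots,O_s)$. The variables
\[
\E(D_s^2\mid\mathcal G_{s-1},X_s)=\sum_a\pi_s(a)\operatorname{Var}_{X_s,a}(Y)+\{\max_a\mu(a,X_s;\beta_0)-V\}^2
\]
are bounded. Their average tends to $\eta^2$ by Lemma \ref{lem:ref}(c), with $\varepsilon_\infty=0$, and the strong law. By (F2), the average of $\E(D_s^2\mid\mathcal G_{s-1})$ has the same limit in probability, and (F3) gives the normal limit.

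Finally, by (F2), $t^{-1}\sum_sY_s^2$ differs from $t^{-1}\sum_s\sum_a\pi_s(a)\E_{X_s,a}Y^2$ by $o_P(1)$. The latter tends to $\eta^2+V^2$ by Lemma \ref{lem:ref}(c) and the strong law. Hence $\hat\eta_t^2\pto\eta^2$.
\end{proof}

\end{document}
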